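# Optimal Price Incentives in a Pessimistic Risk-Hedging Game for Decentralized Electricity Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Stackelberg game of Shilov, Le Cadre, Bušić and de Almeida Terça, in which a risk-neutral, fully informed insurer sells contracts on finitely many scenarios to $N$ CVaR-minimizing prosumers who trade electricity. We treat both market designs, without and with inter-agent contract trading. The prosumers may select any variational equilibrium or, more generally, any feasible profile with total regret at most $\delta\ge0$. We reduce the insurer's pessimistic problem to an explicit single-level problem. For every $\delta>0$ it has a solution, obtained by shrinking risk-adjusted probabilities toward the true ones. For $\delta=0$ its value equals the optimistic profit $v$. In every market with $v>0$, the gap between the two values lies between $(\sqrt2-o(1))\sqrt{v\delta}$ and $2\sqrt{v\delta}$ as $\delta\to0$, and both constants are best possible. With inter-agent trading, we find optimal prices in closed form, with profit exactly $(\sqrt v-\sqrt\delta)^2$ for $0<\delta\le v$. Without it, we give prices with a logarithmic guarantee and prove that approximating $v$ within $N^{1-\varepsilon}$ is NP-hard, even with two scenarios.

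**Keywords:** Stackelberg Game; Pessimistic Bilevel Optimization; Variational Equilibrium; Risk-Hedging; Electricity Market

## 1. Introduction

Prosumers with renewable generation face uncertain costs, which they can hedge with Arrow–Debreu contracts. An insurer that prices these contracts must anticipate both the purchases and the resulting changes in electricity trades. This reaction need not be unique. The insurer can count on the most favorable equilibrium (the *optimistic* bilevel problem, OBP) or protect itself against the least favorable one (the *pessimistic* problem, PBP).

Shilov et al. (2023) introduced this game. Their main result is that PBP may have no solution, and that a price reduction of $\varepsilon$ restores one at a loss proportional to $\varepsilon$ (their Propositions 11, 12 and 14). The reduction applies to the tariff $p^t/(1-\chi_n)$, where $p^t$ is the probability of scenario $t$ and $\chi_n$ is prosumer $n$'s risk aversion. The prosumers are assumed to reach an exact equilibrium.

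That tariff is not optimal in general. It can sell nothing in a market where positive profit is available (Example 3). Moreover, an equilibrium computed by a distributed algorithm is only approximate, and small errors can outweigh a small discount. This leaves three questions. **i)** Which offer is optimal in the pessimistic problem? **ii)** How far is its profit from the true optimistic value, when the equilibrium is exact or approximate? **iii)** When can it be computed efficiently?

### 1.1. Related Work

Risk trading among agents with coherent risk measures is analyzed by Ralph and Smeers (2015), and in energy communities by Moret et al. (2020). We use the known fact that a complete risk market acts as one agent whose risk set is the intersection of the individual sets. For an exogenous loss, Boonen and Ghossoub (2023) show that a monopolist reinsurer chooses an efficient contract and leaves its client indifferent. The optimistic value in Theorem 9 is the counterpart of these two facts in our model.

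Two recent papers compare optimism and pessimism under convex risk measures. Bonesini et al. (2026) study insurance with endogenous losses. They give an example without a pessimistic equilibrium and prove existence when the response map is lower hemicontinuous. Sinha (2026) studies finite games, where optimistic responses need not be inducible and approximation is NP-hard. Our results need no continuity or uniqueness of the response.

Nearly optimal followers are considered by Lampariello et al. (2019), Gan et al. (2023) and Besançon et al. (2024), who dualize the adversarial subproblem, as we do. Stein and Zemkoho (2026) give a general single-level reformulation of pessimistic problems. Discounting in proportion to profit is a standard device, often attributed to Nisan (see Balcan et al., 2008; Madarász and Prat, 2017).

The closest quantitative result we know is for hidden-action contracts. Bacchiocchi et al. (2025, Proposition 3.1) place the robust value between $\mathrm{OPT}-2\sqrt\delta+\delta$ and $(\mathrm{SW}-\delta)^+$, where SW is the optimal welfare. Our lower bound uses the same discounting argument. What we add is the converse: in this game proportional discounting is exactly optimal, and a square-root loss occurs in every market with positive profit.

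Our computational results adapt the single-price method (Briest et al., 2012) and the reductions for unit-demand pricing of Briest (2008) and Chalermsook et al. (2013).

### 1.2. Contributions and Paper Organization

Our main result, Theorem 7, is an exact formula for the pessimistic value, optimized over all nonnegative prices and contract caps. It holds in both designs, on any network, and for any tolerance $\delta\ge0$ around the variational equilibria. It gives an optimal offer whenever $\delta>0$. Theorem 8 derives sharp two-sided bounds on the distance to the optimistic value.

With inter-agent trading, Theorem 9 solves the game in closed form, and Proposition 10 computes the profit lost by the earlier tariff. Without inter-agent trading, the exact pessimistic problem can have a solution with positive profit (Example 11), but its value is hard to approximate (Theorem 14).

Sections 2 and 3 describe the market, and Section 4 analyzes the game. Section 5 gives a numerical illustration. The network constructions are in the Appendix.

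## 2. Problem Description

### 2.1. Agents

We use the model of Shilov et al. (2023). There are $N$ prosumers on a connected graph, and $T$ scenarios with probabilities $p^t>0$. In scenario $t$, prosumer $n$ chooses demand $d_n^t$ and generation $g_n^t$ in given compact intervals. She also imports $q_{nm}^t$ from each neighbor $m\in\Gamma_n$, subject to

$$q_{nm}^t+q_{mn}^t=0,\qquad q_{nm}^t\le\kappa_{nm}=\kappa_{mn},\qquad d_n^t=g_n^t+\Delta g_n^t+\sum_{m\in\Gamma_n}q_{nm}^t,$$

where $\Delta g_n^t$ is her renewable output. With target demand $\tilde d_n^t$ and positive coefficients, her cost is

$$\Pi_n^t=\tfrac12a_n(g_n^t)^2+b_ng_n^t+c_n+\sum_{m\in\Gamma_n}c_{nm}q_{nm}^t+\tilde a_n(d_n^t-\tilde d_n^t)^2-\tilde b_n .$$

Let $\mathcal K^t\neq\emptyset$ be the set of feasible dispatches in scenario $t$, and let $\mathcal K=\prod_t\mathcal K^t$. For $x\in\mathcal K$, write $\Pi(x)=(\Pi_n^t(x^t))_{n,t}$. Our general results use only that each $\mathcal K^t$ is compact and convex and each $\Pi_n^t$ is continuous and convex. All examples belong to the specific model above. The total range of the costs is

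$$M=\sum_n\Big(\max_{t,\,x^t\in\mathcal K^t}\Pi_n^t(x^t)-\min_{t,\,x^t\in\mathcal K^t}\Pi_n^t(x^t)\Big).$$

### 2.2. Risk Attitudes

Prosumer $n$ evaluates a random cost $Y\in\mathbb R^T$ by its conditional value-at-risk (CVaR) at level $\chi_n\in[0,1)$. We use its standard primal and dual forms (Rockafellar and Uryasev, 2000; Föllmer and Schied, 2016):

$$R_n[Y]=\min_{\eta}\Big\{\eta+\frac{\mathbb E(Y-\eta)^+}{1-\chi_n}\Big\}=\max_{\sigma\in\mathcal Q_n}\sum_t\sigma^tY^t,\tag{1}$$

where $\mathcal Q_n=\{\sigma:\ 0\le\sigma^t\le p^t/(1-\chi_n),\ \sum_t\sigma^t=1\}$.

## 3. The Risk-Hedging Market

### 3.1. Two Designs

An *offer* consists of prices $\alpha\in\mathbb R_+^{NT}$ and caps $\bar J\in\mathbb R_+^T$. Prosumer $n$ pays $\alpha_n^tJ_n^t$ to receive $J_n^t$ in scenario $t$. Purchases lie in the box $\mathcal B=\{J:0\le J_n^t\le\bar J^t\}$. The prosumers may also hold contracts $W_n^t$ with each other.

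- In **Design A** the insurer is the only seller, so $W=0$.
- In **Design B** inter-agent trading is allowed, subject to market clearing: $\sum_nW_n^t=0$.

We write $\langle\alpha,J\rangle=\sum_{n,t}\alpha_n^tJ_n^t$ and identify $p$ with $(p,\dots,p)\in\mathbb R^{NT}$. The insurer's expected profit is $\langle\alpha-p,J\rangle$. The prosumers' total cost is

$$\Phi_\alpha(x,J,W)=\langle\alpha,J\rangle+\sum_nR_n[\Pi_n(x)-J_n-W_n].$$

### 3.2. Equilibria and Bilevel Formulations

As in Lemma 10 and Proposition 13 of Shilov et al. (2023), the lower-level concept is the *variational equilibrium*. The shared constraints on $q$ and $W$ carry common multipliers, which act as trading prices. These equilibria are the minimizers of $\Phi_\alpha$ (see their Proposition 6).

**Definition 1.** A *$\delta$-equilibrium* is a feasible profile whose total cost is at most $\min\Phi_\alpha+\delta$. An *equilibrium* is a $0$-equilibrium.

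Equivalently, there are common trading prices at which the prosumers' individual regrets sum to at most $\delta$. Indeed, payments between prosumers cancel at a feasible profile. The sum of regrets is therefore $\Phi_\alpha$ minus the Lagrangian dual function at those prices. Since the constraints are polyhedral, the maximum of the dual function is $\min\Phi_\alpha$.

**Definition 2.** OBP maximizes profit over offers and their equilibria. Its value is $v^O$. Let $U_\delta(\alpha,\bar J)$ be the least profit over the $\delta$-equilibria of an offer. The problem $\mathrm{PBP}_\delta$ is to maximize $U_\delta$, and its value is $v^P(\delta)=\sup U_\delta$.

The next example shows why the prices must be optimized before they are discounted.

**Example 3.** Take one prosumer with $\chi=3/4$ and two equally likely scenarios. Fix her dispatch, and choose the target demands so that her costs are $(1,0)$ up to a constant. Here $R[Y]=\max(Y^1,Y^2)$, so one unit of any contract lowers her risk by at most $1$.

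The tariff $p^t/(1-\chi)-\varepsilon=2-\varepsilon$ thus sells nothing for $0\le\varepsilon<1$. At prices $(1,1/2)$ and unit caps, however, $J=(1,0)$ is a best response and yields profit $1/2$.

## 4. Stackelberg Game Analysis

Section 4.1 gives a dual description of the lower level. Section 4.2 treats both designs together, and Sections 4.3 and 4.4 treat them separately.

### 4.1. Preliminaries

Let $n^*$ be a least risk-averse prosumer. Define

$$\mathcal Q=\prod_n\mathcal Q_n\ \text{ in Design A},\qquad \mathcal Q=\{(\sigma,\dots,\sigma):\sigma\in\mathcal Q_{n^*}\}\ \text{ in Design B}.$$

In both cases $\mathcal Q$ is compact and convex and contains $p$. For $\tau\in\mathcal Q$, let

$$V(\tau)=\min_{x\in\mathcal K}\langle\tau,\Pi(x)\rangle,$$

and let $X(\tau)$ be the set of minimizers. The function $V$ is continuous and concave. Put

$$v=\max_{\tau\in\mathcal Q,\ x\in X(\tau)}\langle\tau-p,\Pi(x)\rangle,\qquad \Delta=\max_{\tau\in\mathcal Q}V(\tau)-V(p).\tag{2}$$

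The first maximum is over a compact set, and we fix a maximizer $(\tau^*,x^*)$. For any $\beta\in\mathbb R^{NT}$, we write

$$\beta[\theta]=p+\theta(\beta-p)$$

for the prices whose margins over $p$ are scaled by $\theta$. For $\alpha\in\mathcal Q$, "the offer $\alpha$" means prices $\alpha$ with all caps equal to $M$. Its guaranteed profit is written $U_\delta(\alpha)$.

Finally, for given caps and any $\beta\in\mathbb R^{NT}$, let

$$F(J)=\min_{x,W}\sum_nR_n[\Pi_n(x)-J_n-W_n],\qquad G(\beta)=\min_{J\in\mathcal B}\{F(J)+\langle\beta,J\rangle\}.$$

The purchases that occur in $\delta$-equilibria at prices $\alpha$ are exactly the $J\in\mathcal B$ satisfying

$$F(J)+\langle\alpha,J\rangle\le G(\alpha)+\delta.\tag{3}$$

We use the following case of the minimax theorem of Sion (1958). If $f(y,z)$ is continuous, convex in $y$ on a compact convex set, and concave in $z$ on a convex set, then $\min_y\sup_zf=\sup_z\min_yf$.

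**Lemma 4.** *In both designs the minimum defining $F$ is attained, and*

$$F(J)=\max_{\tau\in\mathcal Q}\{V(\tau)-\langle\tau,J\rangle\},\tag{4}$$

$$G(\beta)=\max_{\tau\in\mathcal Q}\Big\{V(\tau)-\sum_{n,t}\bar J^t(\tau_n^t-\beta_n^t)^+\Big\}.\tag{5}$$

*For an offer $\alpha\in\mathcal Q$ with caps $M$, we have $G(\alpha)=V(\alpha)$. Moreover, each $x\in X(\alpha)$ is part of an equilibrium with profit $\langle\alpha-p,\Pi(x)\rangle$.*

*Proof.* Put $Y=\Pi(x)-J$. We claim that

$$\min_W\sum_nR_n[Y_n-W_n]=\max_{\tau\in\mathcal Q}\langle\tau,Y\rangle.$$

In Design A this is (1). In Design B we have $R_n\ge R_{n^*}$, so subadditivity bounds the sum from below by $R_{n^*}[\sum_nY_n]$. This bound equals the right-hand side, and it is attained by taking $W_n=Y_n$ for $n\ne n^*$.

Since $\tau\ge0$, the function $\langle\tau,\Pi(x)-J\rangle$ is convex in $x$. Exchanging the minimum over $x$ with the maximum over $\tau$ gives (4). Exchanging the minimum over $J\in\mathcal B$ with the maximum over $\tau$ then gives (5).

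For $\alpha\in\mathcal Q$, taking $\tau=\alpha$ in (5) gives $G(\alpha)\ge V(\alpha)$. Given $x\in X(\alpha)$, set $W=0$ and

$$J_n^t=\Pi_n^t(x^t)-\min_s\Pi_n^s(x^s)\in[0,M].$$

Each prosumer's residual cost is constant across scenarios. As $\alpha_n$ and $p$ are probability vectors, the total cost is $\langle\alpha,\Pi(x)\rangle=V(\alpha)$ and the profit is $\langle\alpha-p,\Pi(x)\rangle$. ■

The next lemma will show that the insurer gains nothing from other caps or from prices outside $\mathcal Q$.

**Lemma 5.** *For any caps and any $\beta\in\mathbb R^{NT}$, there is $\tau\in\mathcal Q$ such that*

$$G(\beta)-G(\beta[\theta])\le V(\tau)-V(\tau[\theta])\qquad\text{for all }\theta\in[0,1].$$

*Proof.* Let $\tau$ attain (5), and write $G(\beta)=V(\tau)-D$, where $D\ge0$ is the sum in (5). We have $\tau[\theta]\in\mathcal Q$ and $\tau[\theta]-\beta[\theta]=\theta(\tau-\beta)$. Hence (5) gives $G(\beta[\theta])\ge V(\tau[\theta])-\theta D$. Subtract, and use $(1-\theta)D\ge0$. ■

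**Lemma 6.** *We have $0\le v\le\Delta\le M$. For $\tau\in\mathcal Q$ and $\theta\in(0,1]$,*

$$V(\tau[\theta])-V(p)\le\theta M,\qquad V(\tau)-V(\tau[\theta])\le\min\{(1-\theta)\Delta,\ v\ln(1/\theta)\}.$$

*Proof.* Taking $\tau=p$ in (2) gives $v\ge0$. Also $v=V(\tau^*)-\langle p,\Pi(x^*)\rangle\le\Delta$.

Let $h(\lambda)=V(\tau[\lambda])$ on $[0,1]$. It is the minimum over $x$ of the affine functions $\lambda\mapsto\langle\tau[\lambda],\Pi(x)\rangle$, whose slopes lie in $[-M,M]$. Thus $h$ is concave and $M$-Lipschitz. This gives the first inequality and $\Delta\le M$. Concavity gives

$$h(1)-h(\theta)\le(1-\theta)(h(1)-h(0))\le(1-\theta)\Delta.$$

Suppose $h$ is differentiable at $\lambda\in(0,1)$, and take $x\in X(\tau[\lambda])$. The affine function associated with $x$ touches $h$ at $\lambda$, so

$$\lambda h'(\lambda)=\langle\tau[\lambda]-p,\Pi(x)\rangle\le v.$$

Integrating $h'(\lambda)\le v/\lambda$ over $[\theta,1]$ completes the proof. ■

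### 4.2. Optimistic Versus Pessimistic Formulations

#### 4.2.1. Solution of the Pessimistic Problem

**Theorem 7.** *In either design and for every $\delta\ge0$,*

$$v^P(\delta)=\sup_{\tau\in\mathcal Q,\ 0\le\theta<1}\Psi_\delta(\tau,\theta),\qquad \Psi_\delta(\tau,\theta)=\frac{\theta}{1-\theta}\Big(V(\tau)-V(\tau[\theta])-\delta\Big).\tag{6}$$

*Every such pair satisfies $U_\delta(\tau[\theta])\ge\Psi_\delta(\tau,\theta)$. If $\delta>0$, the supremum is attained, and for any maximizer the offer $\tau[\theta]$ solves $\mathrm{PBP}_\delta$.*

*Proof.* *Lower bound.* Let $J$ occur in a $\delta$-equilibrium of the offer $\alpha=\tau[\theta]$. By (3) and Lemma 4,

$$F(J)+\langle\alpha,J\rangle\le V(\alpha)+\delta,\qquad F(J)+\langle\tau,J\rangle\ge V(\tau).$$

Subtraction gives $(1-\theta)\langle\tau-p,J\rangle\ge V(\tau)-V(\alpha)-\delta$. The profit is $\theta\langle\tau-p,J\rangle$, so it is at least $\Psi_\delta(\tau,\theta)$.

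*Upper bound.* Fix any offer $(\alpha,\bar J)$. By (4), $F$ is finite and convex, hence continuous. Dualizing (3) and applying the minimax theorem gives

$$\begin{aligned}U_\delta(\alpha,\bar J)&=\min_{J\in\mathcal B}\ \sup_{\mu>0}\Big\{\langle\alpha-p,J\rangle+\mu\big(F(J)+\langle\alpha,J\rangle-G(\alpha)-\delta\big)\Big\}\\&=\sup_{\mu>0}\ \mu\Big(G\big(\alpha+\tfrac1\mu(\alpha-p)\big)-G(\alpha)-\delta\Big).\end{aligned}$$

For a given $\mu$, put $\theta=\mu/(1+\mu)$ and $\beta=\alpha+(\alpha-p)/\mu$. Then $\alpha=\beta[\theta]$ and $\mu=\theta/(1-\theta)$. By Lemma 5, the term indexed by $\mu$ is at most $\Psi_\delta(\tau,\theta)$ for some $\tau\in\mathcal Q$. This proves (6).

*Attainment.* Let $\delta>0$, and choose $\theta_0\in(0,1)$ with $(1-\theta_0)\Delta\le\delta$. Lemma 6 gives $\Psi_\delta\le0$ for $\theta\ge\theta_0$, while $\Psi_\delta(\tau,0)=0$. The supremum can therefore be taken over the compact set $\mathcal Q\times[0,\theta_0]$, on which $\Psi_\delta$ is continuous. By the lower bound, a maximizer gives an optimal offer. ■

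#### 4.2.2. Distance to the Optimistic Value

For $r\ge0$, let $w(r)$ be the unique $w\in(0,1]$ with $w-1-\ln w=r$. Then $w(r)=1-\sqrt{2r}+O(r)$ as $r\to0$.

**Theorem 8.** *Statements 1–3 hold in both designs.*

1. *We have $v^O=v^P(0)=v$, and the offer $\tau^*$ solves OBP.*
2. *For all $\varepsilon\in(0,1)$ and $\delta\ge0$, every $\delta$-equilibrium of the offer $(1-\varepsilon)\tau^*+\varepsilon p$ yields profit at least $(1-\varepsilon)(v-\delta/\varepsilon)$.*
3. *If $v>0$, then for every $\delta\ge0$,*

$$\big((\sqrt v-\sqrt\delta)^+\big)^2\ \le\ v^P(\delta)\ \le\ v\,w(\delta/v).\tag{7}$$

4. *For each fixed ratio $\delta/v>0$, the resulting bounds on $v^P(\delta)/v$ are best possible. The lower one is attained in both designs. The upper one is approached in Design A.*

*Proof.* We start with statement 2. Since

$$V(\tau^*[\theta])\le\langle\tau^*[\theta],\Pi(x^*)\rangle=V(\tau^*)-(1-\theta)v,$$

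we have $\Psi_\delta(\tau^*,1-\varepsilon)\ge(1-\varepsilon)(v-\delta/\varepsilon)$. Now apply Theorem 7.

For statement 1, consider an equilibrium of an arbitrary offer, with purchases $J$ and profit $P$. For $\theta\in(0,1)$,

$$G(\alpha[\theta])\le F(J)+\langle\alpha[\theta],J\rangle=G(\alpha)-(1-\theta)P.$$

Lemmas 5 and 6 give $(1-\theta)P\le v\ln(1/\theta)$. Letting $\theta\uparrow1$ gives $P\le v$. By Lemma 4, the offer $\tau^*$ has an equilibrium with profit $v$. Hence $v^P(0)\le v^O=v$. Statement 2 with $\delta=0$ and $\varepsilon\to0$ gives equality.

For $0<\delta<v$, the lower bound in (7) follows from statement 2 with $\varepsilon=\sqrt{\delta/v}$. For $\delta=0$ it is statement 1, and for $\delta\ge v$ the offer $p$ achieves it.

For the upper bound, put $r=\delta/v$ and $w=w(r)$. For $\theta\in(0,1)$, the inequality $\ln z\le z-1$ gives

$$\ln(1/\theta)-r=\ln(w/\theta)+1-w\le w\,\frac{1-\theta}{\theta}.$$

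Lemma 6 now gives $\Psi_\delta(\tau,\theta)\le vw$, and (6) completes the proof of (7).

The lower bound is attained by Theorem 9 below, whose proof uses only statements 1–3. This covers both designs, because they coincide when $N=1$. Sharpness of the upper bound is proved in Section 7.2. ■

Thus every market with $v>0$ satisfies

$$\sqrt{2v\delta}-O(\delta)\ \le\ v^O-v^P(\delta)\ \le\ 2\sqrt{v\delta}\qquad(\delta\to0).$$

In Design A, the proofs of Theorem 7 and of statements 1–3 use only the dual form in (1). They apply to any coherent risk measures whose risk sets contain $p$.

### 4.3. Analysis of the Design with Inter-Agent Trading

Let $\chi=\min_n\chi_n$ and $R=R_{n^*}$. Let

$$S^t=\min_{x^t\in\mathcal K^t}\sum_n\Pi_n^t(x^t)$$

be the least social cost in scenario $t$. Go through the scenarios in decreasing order of $S^t$, and give each the mass $p^t/(1-\chi)$ until a total mass of one is used, truncating the last mass. The resulting vector $\sigma^*$ attains the maximum in (1) for $R[S]$.

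**Theorem 9.** *In Design B, $v=\Delta=R[S]-\mathbb ES$, and*

$$v^P(\delta)=\big((\sqrt v-\sqrt\delta)^+\big)^2\qquad\text{for all }\delta\ge0.$$

*For $0<\delta\le v$, $\mathrm{PBP}_\delta$ is solved by caps $M$ and the prices*

$$\alpha_n^t=\sigma^{*t}-\sqrt{\delta/v}\,\big(\sigma^{*t}-p^t\big),\tag{8}$$

*which are the same for all prosumers. The problem $\mathrm{PBP}_0$ has a solution if and only if $v=0$.*

*Proof.* For $\tau=(\sigma,\dots,\sigma)$ we have $V(\tau)=\sum_t\sigma^tS^t$. A dispatch that attains every $S^t$ belongs to every $X(\tau)$. Hence $v\ge R[S]-\mathbb ES=\Delta$. By Lemma 6 equality holds, and we may take $\tau^*=(\sigma^*,\dots,\sigma^*)$.

Lemma 6 and $\Delta=v$ give

$$\Psi_\delta(\tau,\theta)\le\theta\Big(v-\frac{\delta}{1-\theta}\Big)=v+\delta-(1-\theta)v-\frac\delta{1-\theta}.$$

This is at most $(\sqrt v-\sqrt\delta)^2$, and it is nonpositive if $\delta\ge v$. Theorem 8 supplies the matching lower bound. Its statement 2 gives the optimality of (8) for $\delta<v$. For $\delta=v$, (8) is the offer $p$, which earns zero.

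If $v=0$, the offer $p$ solves $\mathrm{PBP}_0$. Suppose $v>0$, and suppose some offer has an equilibrium with purchases $J$ and profit $v$. By (4),

$$G(\alpha)=F(J)+\langle\alpha,J\rangle\ge V(p)+\langle\alpha-p,J\rangle=V(p)+\Delta=F(0).$$

Buying nothing is then also an equilibrium. So no offer guarantees $v$. ■

Computing (8) takes $T$ deterministic dispatch problems and one sort. We now compare it with the tariff proposed for this design in Section 4.3 of Shilov et al. (2023).

**Proposition 10.** *In Design B, suppose $\chi>0$, and let $\eta$ be the smallest minimizer in (1) for $R[S]$. At prices $\alpha_n^t=p^t/(1-\chi)$, the largest profit over all caps and equilibria is*

$$\frac{\chi}{1-\chi}\,\mathbb E(S-\eta)^+=v-\mathbb E(\eta-S)^+.$$

*Proof.* Put $Z=\sum_nJ_n\ge0$. By (4), $F(J)=R[S-Z]$. If $\eta'$ attains the minimum in (1) for $R[S-Z]$, then

$$F(J)+\langle\alpha,J\rangle=\eta'+\frac{\mathbb E[Z+(S-Z-\eta')^+]}{1-\chi}\ge\eta'+\frac{\mathbb E(S-\eta')^+}{1-\chi}\ge R[S]=F(0).$$

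At an equilibrium both inequalities are equalities. Thus $\eta'\ge\eta$ and $Z\le(S-\eta')^+\le(S-\eta)^+$.

With caps $M$, a single prosumer can buy $Z=(S-\eta)^+$. Then $R[S-Z]\le\eta$, so the total cost is $R[S]$ and this purchase occurs in an equilibrium. The profit is $\frac\chi{1-\chi}\mathbb EZ$. The stated identity follows from $\mathbb ES=\eta+\mathbb E(S-\eta)^+-\mathbb E(\eta-S)^+$. ■

### 4.4. Analysis of the Design with a Single Seller

**Existence.** In Design A, prices can change the dispatch. As a result, $\mathrm{PBP}_0$ may have a solution with positive profit. The nonexistence statement in Proposition 11 of Shilov et al. (2023) therefore needs additional assumptions.

**Example 11.** Take two prosumers with $\chi_1=3/4$ and $\chi_2=0$, and let $p=(1/4,3/4)$. Demands and their targets are fixed at $d_1=1$ and $d_2=0$. Let $\Delta g_1=(0,1)$, $\Delta g_2=(0,0)$, $g_n^t\in[0,1]$, $\kappa_{12}=1$, $a_n=2$ and $b_n=c_{12}=c_{21}=1/400$.

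Scenario 2 forces zero generation and trade. In scenario 1, the generations are $g$ and $1-g$, and

$$\Pi_1^1-\Pi_1^2=g^2+\tfrac1{400},\qquad \Pi_2^1-\Pi_2^2=(1-g)^2.$$

Parametrize $\mathcal Q$ by $\tau_1^1=(1+u)/4$, with $u\in[-1,3]$. The optimal dispatch is $g=1/(2+u)$, so

$$V(u)=\text{const}+\frac14\Big(\frac{1+u}{2+u}+\frac u{400}\Big).$$

The objective defining $v$ in (2) equals $uV'(u)=\frac u4\big((2+u)^{-2}+\frac1{400}\big)$. It is positive exactly when $u>0$, and its derivative at $u=3$ is negative. Its maximum $v>0$ is therefore attained at some $u^*\in(0,3)$.

For $u'\in(u^*,3]$, apply Theorem 7 with $\tau$ given by $u'$ and $\theta=u^*/u'$. The offer given by $u^*$ guarantees at least

$$u^*\,\frac{V(u')-V(u^*)}{u'-u^*}.$$

This tends to $v$ as $u'\downarrow u^*$, so that offer solves $\mathrm{PBP}_0$.

**Remark 12.** The equality $v^O=v^P(0)$ fails if all generalized Nash equilibria are admitted. Reciprocity fixes each prosumer's trades once the others have chosen theirs. Any feasible trades therefore extend to such an equilibrium, in which each prosumer solves a one-prosumer problem.

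Modify Example 11 by setting $\Delta g_1=(0,0)$. If trades are equal in the two scenarios, each one-prosumer problem has $\Delta=0$, and no offer earns a positive profit. If instead $q_{12}=(0,1)$, prosumer 1 bears risk and a positive profit is available. The pessimistic value is thus zero, while the optimistic value is positive.

**Computation.** Problems (2) and (6) are not concave in general. Maximizing $V$, on the other hand, is a concave problem, and it leads to the following guarantee. Suppose $\Delta>0$ and put $\Lambda=\lceil\log_2(2M/\Delta)\rceil$.

**Proposition 13.** *Let $\hat\tau$ maximize $V$ on $\mathcal Q$. Choose $j\in\{1,\dots,\Lambda\}$ to maximize $V(\hat\tau[2^{1-j}])-V(\hat\tau[2^{-j}])$. Then, for every $\delta\ge0$,*

$$U_\delta(\hat\tau[2^{-j}])\ge\frac{\Delta}{2\Lambda}-\delta\ge\frac v{2\Lambda}-\delta.$$

*Proof.* The $\Lambda$ differences sum to $V(\hat\tau)-V(\hat\tau[2^{-\Lambda}])$. By Lemma 6 this is at least $\Delta-2^{-\Lambda}M\ge\Delta/2$. Apply Theorem 7 with $\tau=\hat\tau[2^{1-j}]$ and $\theta=1/2$. ■

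Unless P = NP, no polynomial-time method can lower the exponent of $\Lambda$.

**Theorem 14.** *Fix $\varepsilon\in(0,1)$. In Design A, it is NP-hard to approximate $v^O=v^P(0)$ within a factor $N^{1-\varepsilon}$, and also within a factor $\Lambda^{1-\varepsilon}$. This holds with two equally likely scenarios and $\chi_n\in\{0,1/2\}$.*

The proof is in Section 7.3.

## 5. Numerical Illustration

We evaluate Theorem 9 and Proposition 10 on a synthetic Design B market. It has ten equally likely scenarios, with social costs $S^t=t$.

| $\min_n\chi_n$ | Tariff $p^t/(1-\chi)$, best equilibrium | $v^O=v^P(0)$ | $v^P(0.01)$ | $v^P(0.25)$ |
|---|---|---|---|---|
| 0.5 | 1.50 | 2.50 | 2.19 | 1.17 |
| 0.8 | 1.20 | 4.00 | 3.61 | 2.25 |
| 0.9 | 0.90 | 4.50 | 4.09 | 2.63 |

*Table 1: The insurer's profit, rounded to two decimals.*

The earlier tariff sells cover only above the value-at-risk, and across these three rows its profit falls as risk aversion rises. The optimal profit rises. The square-root effect is also visible: for $\chi=0.8$, a total regret of $0.01$ costs the insurer $0.39$, even under its best offer.

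## 6. Concluding Remarks

We characterized optimal price incentives against approximate variational equilibria and found the sharp range of their cost. Inter-agent trading changes the insurer's problem from one that is hard to approximate into one with a closed-form solution.

The analysis assumes a risk-neutral insurer that knows the prosumers' parameters. It also uses the model's freedom to price some contracts below their expected payout. Private risk attitudes, price floors and competing insurers remain to be treated. In Design A, we have not characterized exactly when $\mathrm{PBP}_0$ attains its value.

## References

- Bacchiocchi, F., Gan, J., Castiglioni, M., Marchesi, A., and Gatti, N. (2025). Contract design under approximate best responses. arXiv:2502.15523.
- Balcan, M.-F., Blum, A., Hartline, J. D., and Mansour, Y. (2008). Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 74(8).
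- Besançon, M., Anjos, M. F., and Brotcorne, L. (2024). Robust bilevel optimization for near-optimal lower-level solutions. *Journal of Global Optimization*.
- Bonesini, O., Doldi, A., and Ongarato, B. (2026). Managing AI risk: an insurance perspective. arXiv:2612.17089.
- Boonen, T. J. and Ghossoub, M. (2023). Bowley vs. Pareto optima in reinsurance contracting. *European Journal of Operational Research*, 307(1):382–391.
- Briest, P. (2008). Uniform budgets and the envy-free pricing problem. In *Proceedings of ICALP*.
- Briest, P., Hoefer, M., and Krysta, P. (2012). Stackelberg network pricing games. *Algorithmica*, 62.
- Caragiannis, I., Jiang, Z., and Kerentzis, A. (2020). Bounds on the revenue gap of linear posted pricing for selling a divisible item. arXiv:2007.08246.
- Chalermsook, P., Laekhanukit, B., and Nanongkai, D. (2013). Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. In *Proceedings of SODA*.
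- Föllmer, H. and Schied, A. (2016). *Stochastic Finance*, 4th edition. De Gruyter.
- Gan, J., Han, M., Wu, J., and Xu, H. (2023). Robust Stackelberg equilibria. In *Proceedings of ACM EC*.
- Lampariello, L., Sagratella, S., and Stein, O. (2019). The standard pessimistic bilevel problem. *SIAM Journal on Optimization*, 29:1634–1656.
- Madarász, K. and Prat, A. (2017). Sellers with misspecified models. *Review of Economic Studies*, 84(2).
- Moret, F., Pinson, P., and Papakonstantinou, A. (2020). Heterogeneous risk preferences in community-based electricity markets. *European Journal of Operational Research*, 287(1):36–48.
- Ralph, D. and Smeers, Y. (2015). Risk trading and endogenous probabilities in investment equilibria. *SIAM Journal on Optimization*, 25:2589–2611.
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2(3).
- Shilov, I., Le Cadre, H., Bušić, A., and de Almeida Terça, G. (2023). A Stackelberg game analysis of risk-hedging strategies in decentralized electricity markets. Preprint hal-03674562v2.
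- Sinha, A. (2026). Stackelberg games with convex risk measures. arXiv:2611.28974.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176.
- Stein, O. and Zemkoho, A. (2026). A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014.
- Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128.

## 7. Appendix

### 7.1. A Family of Two-Scenario Networks

Consider finite sets of *hubs* $j$ and *clients* $i$. Client $i$ has a nonempty set $A_i$ of hubs, rational weights $\omega_{ij}\in(0,1]$ for $j\in A_i$, and a rational limit $L_i>0$. For $u=(u_j)$ with entries in $[-1,1]$, put

$$\mu_i(u)=\min_{j\in A_i}\omega_{ij}u_j.$$

**Lemma 15.** *One can construct in polynomial time a Design A market with two equally likely scenarios and $\chi_n\in\{0,1/2\}$, whose prosumers are the hubs, the clients and one further node. Its set $\mathcal Q$ is affinely parametrized by $u$, with $u=0$ corresponding to $p$, and*

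$$V(u)=\mathrm{const}+\frac12\sum_i\min\{L_i,\mu_i(u)\},\qquad v=\frac12\max_u\sum_i\mu_i(u)\,\mathbf 1\{\mu_i(u)\le L_i\}.\tag{9}$$

*Proof.* Call the extra node $0$. Hubs have $\chi_j=1/2$, and all other nodes have $\chi_n=0$. Thus $\tau_j=\big(\frac{1+u_j}2,\frac{1-u_j}2\big)$ for hubs, and $\tau_n=p$ otherwise.

*The network.* Join client $i$ to each node of $A_i\cup\{0\}$ by a line of capacity $1/2$. Join each hub to node $0$ by a line whose capacity is the number of clients. Fix all flexible generation at zero, and fix all demands and targets at one sufficiently large constant. The renewable outputs can then be chosen to prescribe these net imports:

- each hub imports $0$;
- client $i$ imports $-(|A_i|+1)/2$ in scenario 2, and one unit more in scenario 1;
- node $0$ balances the total.

In scenario 2, all client lines are forced to $q_{ij}^2=-1/2$. In scenario 1, write $q_{ij}^1=y_{ij}-1/2$. Feasibility for client $i$ says exactly that $(y_{ij})_{j\in A_i\cup\{0\}}$ is a probability vector. Balance at hub $j$ then determines $q_{j0}^t=\sum_iq_{ij}^t$, which is within capacity.

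*The costs.* For clients $i$ and hubs $j$, set

$$c_{ij}=c_{ji}=2-\omega_{ij},\qquad c_{i0}=2+L_i,\qquad c_{j0}=2,\qquad c_{0i}=c_{0j}=1.$$

The cost of node $0$ does not depend on $y$. With sums over adjacent client–hub pairs,

$$\Pi_j^1-\Pi_j^2=\sum_i\omega_{ij}y_{ij},\qquad \Pi_i^1-\Pi_i^2=2-\sum_j\omega_{ij}y_{ij}+L_iy_{i0}.\tag{10}$$

Consequently, up to a constant independent of $u$ and $y$ in the first formula,

$$\langle\tau,\Pi\rangle=\frac12\sum_i\Big(\sum_j\omega_{ij}u_jy_{ij}+L_iy_{i0}\Big),\qquad\langle\tau-p,\Pi\rangle=\frac12\sum_{i,j}\omega_{ij}u_jy_{ij}.$$

The first expression is minimized by placing each client's unit on its cheapest options. When $\mu_i(u)=L_i$, the second is largest if a hub is chosen. This proves (9). ■

### 7.2. Sharpness of the Upper Bound in Theorem 8

We use an equal-revenue demand curve, a standard extremal example in pricing (see, e.g., Caragiannis et al., 2020). Take one hub and $m$ clients, with weights $1$ and limits $L_i=1/i$. By (9), $v=1/2$, and $V$ has slope $i/2$ on $\big(\frac1{i+1},\frac1i\big)$ for $i<m$.

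Fix $r>0$, and put $w=w(r)$, $\delta=rv$ and $k=\lceil wm\rceil$. For large $m$ we have $k<m$. Apply Theorem 7 with $\tau$ given by $u=1/k$ and with $\theta=k/m$. Then, as $m\to\infty$,

$$\frac{v^P(\delta)}v\ \ge\ \frac{k}{m-k}\Big(\sum_{i=k+1}^m\frac1i-r\Big)\ \longrightarrow\ \frac w{1-w}\Big(\ln\frac1w-r\Big)=w.\qquad■$$

### 7.3. Proof of Theorem 14

For every fixed $\gamma>0$, it is NP-hard to approximate the independence number of a $k$-vertex graph within $k^{1-\gamma}$ (Zuckerman, 2007). We reduce from this problem. The use of graph products follows Chalermsook et al. (2013).

**Construction.** Let $H$ have $k\ge2$ vertices and independence number $\iota$, and let $\ell=\lceil3/\varepsilon\rceil$. Define a graph $H'$ on the $\ell$-tuples of vertices of $H$. Two tuples are adjacent, written $i\sim j$, if they are adjacent in $H$ in at least one coordinate. A set of tuples is independent exactly when all its coordinate projections are independent. Hence $H'$ has independence number $\iota^\ell$.

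Number the tuples $1,\dots,m$, where $m=k^\ell$. Apply Lemma 15 with one hub and one client for each tuple, and with

$$A_i=\{i\}\cup\{j:j\sim i\},\qquad\omega_{ii}=1,\qquad\omega_{ij}=m^{-i}\ \ (j\sim i),\qquad L_i=L:=m^{-m}.$$

This market has $N=2m+1$ prosumers. For fixed $\varepsilon$, its encoding length is polynomial in $k$. Put $s_j=u_j/L\in[-m^m,m^m]$. Then (9) reads

$$\frac{2v}L=\max_s\sum_i\rho_i\mathbf 1\{\rho_i\le1\},\qquad\rho_i=\min\big(\{s_i\}\cup\{m^{-i}s_j:j\sim i\}\big).$$

We claim that

$$\iota^\ell\ \le\ 2v/L\ \le\ \iota^\ell+\ell k+1.\tag{11}$$

**Lower bound.** Set $s_j=1$ on a maximum independent set of $H'$, and $s_j=m^m$ elsewhere. Then $\rho_i=1$ on that set, and all other terms are nonnegative.

**Upper bound.** Fix $s$. Clients with $\rho_i\le1/m$ contribute at most $1$ in total, and those with $\rho_i>1$ contribute nothing. It remains to count the clients with $1/m<\rho_i\le1$. They are of two kinds.

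A client of the first kind has $\rho_i=s_i$. For each $j\sim i$ we then have $s_j\ge m^i\rho_i>1$, so $j$ is not of the first kind. These clients form an independent set, and there are at most $\iota^\ell$ of them.

Every other client has $\rho_i=m^{-i}s_{j(i)}$ for some $j(i)\sim i$. Choose a coordinate $c$ in which $i$ and $j(i)$ are adjacent. Label $i$ by $c$ together with the $c$-th entry of $i$. If two such clients $i<i'$ had the same label, then $j(i)\sim i'$, and

$$\rho_{i'}\le m^{-i'}s_{j(i)}=m^{i-i'}\rho_i\le1/m,$$

a contradiction. There are only $\ell k$ labels, which proves (11).

**Conclusion.** Suppose $\hat v\in[v/N^{1-\varepsilon},v]$ is given. By (11),

$$\iota\,N^{-(1-\varepsilon)/\ell}\ \le\ (2\hat v/L)^{1/\ell}\ \le\ \iota\,(\ell k+2)^{1/\ell}.$$

Since $N\le3k^\ell$, this determines $\iota$ within a factor $O(k^{1-\varepsilon+1/\ell})$, which is at most $k^{1-\varepsilon/2}$ for large $k$. The first assertion follows.

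For the second, (10) shows that the cost range is at most $m$ for a hub and at most $3$ for a client. For node $0$ it equals $m$. Thus $M\le m^2+4m$, while $\Delta\ge v\ge L/2$. It follows that $\Lambda=O(N\log N)$, so $\Lambda^{1-\varepsilon}\le N^{1-\varepsilon/2}$ for large $N$. The same reduction with $\varepsilon/2$ in place of $\varepsilon$ proves the second assertion. ■
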